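# Quantum Multiple Regression beyond the Frobenius Norm: Tight Bounds on Queries and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times N}$, the quantum algorithm of Song, Yin and Zhang approximately minimizes $\|AX-B\|_F$. It queries only $A$ in superposition, and it reads one batch of $\widetilde O(d/\epsilon)$ rows of $B$. We determine the cost of two stronger guarantees in this model and find that both benefit from adaptivity.

For relative error in the spectral norm, one round of reads requires $\widetilde\Theta(dN/\epsilon)$ rows of $B$, whereas two rounds achieve the optimal $\widetilde\Theta((d+N)/\epsilon)$. For relative error on every linear combination of the responses at once, $k$ rounds require $\widetilde\Theta((d+Nd^{1/k})/\epsilon)$ rows. With logarithmically many rounds, our algorithm makes an optimal $\widetilde O(\sqrt{n(d+N)/\epsilon})$ quantum queries to $A$. No bound involves a condition number. The algorithms extend to ridge regression. They also give stable-rank approximate matrix products in the spectral norm with no prior information about the second factor.

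## 1 Introduction

Multiple regression fits many responses against a single design matrix. Building on the quantum spectral approximation of Apers and Gribling [AG23], Song, Yin and Zhang [SYZ23] solved it to relative error $\epsilon$ in the Frobenius norm with $\widetilde O(\sqrt{nd}/\epsilon)$ row queries to $A$. Liu and Ji [LJ25] later treated further loss functions. The algorithm of [SYZ23] asks very little of the responses. It reads $\widetilde O(d/\epsilon)$ rows of $B$, classically, at positions chosen from $A$ alone.

The Frobenius norm controls only the total error over all responses. The exact solution $X^*=A^\dagger B$ does more: $X^*y$ is optimal for the response $By$, for every $y$. This suggests two stronger goals.

**Definition 1.1 (Spectral Multiple Regression).** On input $A$, $B$ and $\epsilon\in(0,1)$, find $X\in\mathbb R^{d\times N}$ with
$$\|AX-B\|^2\le(1+\epsilon)\min_{X'}\|AX'-B\|^2 .$$

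**Definition 1.2 (Uniform Multiple Regression).** On the same input, find $X$ with
$$\|AXy-By\|_2^2\le(1+\epsilon)\min_{x}\|Ax-By\|_2^2\qquad\text{for all }y\in\mathbb R^N .$$

A uniform solution is nearly optimal in every unitarily invariant norm. It also remains valid for combinations of responses chosen after seeing the fit.

Earlier algorithms for the spectral problem inspect all of $B$. This is true of the coresets of Boutsidis, Drineas and Magdon-Ismail [BDM13], and of the sketches and row selections of Cohen, Nelson and Woodruff [CNW16]. The reason lies in the approximate matrix product (AMP). In the Frobenius norm, it suffices to sample by the row norms of one factor [DKM06]. Row selection for the spectral norm uses both factors [CNW16, CPH26].

A spectral AMP property for arbitrary $B$ is defined in [SYZ23], but it is needed there only for one column. For one response, adaptivity does not improve the worst-case order $d/\epsilon$, as Chen and Price showed [CP19]. We are led to the following question.

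> *How many rows of $B$, read in how many rounds, are needed to go beyond the Frobenius norm, and does the quadratic quantum speedup survive?*

We answer it up to logarithmic factors.

### 1.1 Our Results

Let $r\le d$ be the row sparsity of $A$.

**Theorem 1.3 (Spectral regression, informal version of Theorem 4.5).** There is a quantum algorithm for spectral multiple regression that

- reads $\widetilde O((d+N)/\epsilon)$ rows of $B$, in two rounds;
- makes $\widetilde O(\sqrt{n(d+N)/\epsilon})$ row queries to $A$;
- runs in $\widetilde O(r\sqrt{n(d+N)/\epsilon}+\mathrm{poly}(d,N,1/\epsilon))$ time.

**Theorem 1.4 (Uniform regression, informal version of Theorem 4.4).** For every $k\ge1$, there is a quantum algorithm for uniform multiple regression that

- reads $m=\widetilde O((d+Nd^{1/k})/\epsilon)$ rows of $B$, in $k$ rounds;
- makes $\widetilde O(\sqrt{nm})$ row queries to $A$;
- runs in $\widetilde O(r\sqrt{nm}+\mathrm{poly}(d,N,1/\epsilon))$ time.

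With a ridge penalty, the statistical dimension replaces $d$ in the number of reads.

**Theorem 1.5 (Lower bounds, informal version of Theorems 5.3 and 5.4).** Suppose $n$ is large enough, and an algorithm makes $Q$ quantum queries to $A$ and reads $m$ rows of $B$.

- Both problems require $m=\Omega((d+N)/\epsilon)$ and $Q+m=\Omega(\sqrt{n(d+N)/\epsilon})$.
- In one round, both problems require $m=\Omega(dN/\epsilon)$.
- In $k$ rounds, the uniform problem requires $m=\Omega((d+Nd^{1/k}/k^2)/\epsilon)$.

The bounds on $m$ hold even when $A$ is known, so they also settle the classical active versions of both problems.

The table omits logarithmic factors. Its two middle lines are the best bounds we can extract from existing tools.

| Method | Guarantee | Queries to $A$ | Rows of $B$ | Leading time |
|---|---|---|---|---|
| [SYZ23] | Frobenius | $\sqrt{nd}/\epsilon$ | $d/\epsilon$ | $r\sqrt{nd}/\epsilon$ |
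| Oversampled leverage scores | uniform | $\sqrt{ndN/\epsilon}$ | $dN/\epsilon$ | $r\sqrt{ndN/\epsilon}$ |
| [AG23] applied to $[A\ B]$ | uniform | $\sqrt{n(d+N)/\epsilon}$ | $\sqrt{n(d+N)/\epsilon}$, in superposition | $(r+N)\sqrt{n(d+N)/\epsilon}$ |
| Theorem 1.4, $k\approx\log d$ | uniform | $\sqrt{n(d+N)/\epsilon}$ | $(d+N)/\epsilon$ | $r\sqrt{n(d+N)/\epsilon}$ |

**Techniques and their origins.** The influential rows of $B$ cannot be found without reading most of $B$. We show that it is enough to find the directions in the column space of $A$ along which such rows accumulate. We oversample those directions and discard the influential rows that remain. The resulting sampling rates are quadratic forms in the rows of $A$, so Grover search never touches $B$.

Several ingredients have precedents:

- Pilot samples are used to allocate labels in statistical active regression [SM14, CJN17].
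- Our leave-one-out estimate adapts that of [CLM+15].
- Halving the dimension along top eigenvectors appears in robust mean estimation [LRV16].
- Truncation is a standard treatment of heavy-tailed matrix sums [Min18].
- Our round lower bound uses a real-valued form of Shamir's secret sharing [Sha79]. Round lower bounds for matrix recovery from linear measurements, a different problem, appear in [KW23].

**Roadmap.** Section 2 collects notation and tools. Section 3 constructs the sampling rates. Section 4 turns them into regression algorithms. Section 5 proves the lower bounds.

## 2 Preliminary

Section 2.1 describes the cost matrix, Section 2.2 our sampling scheme, and Section 2.3 the quantum tools.

**Notations.** The rows of $A$, $B$ and $C=[A\ B]$, written as column vectors, are $a_i$, $b_i$ and $c_i$. We write $\|\cdot\|$ for the spectral norm, $\preceq$ for the semidefinite order, $e_j$ for a standard basis vector, and $x_+=\max\{x,0\}$. The notation $\widetilde O$ hides factors polylogarithmic in $n,d,N,1/\epsilon$.

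A *query* to $A$ returns $a_i$ and may be made in superposition. A *read* of $B$ returns $b_i$ for a classical index $i$. An algorithm uses $k$ *rounds* if its reads form $k$ batches, each chosen from $A$, random coins and the earlier batches. Time is measured in the QRAM model of [AG23], with unit-cost real arithmetic and cubic cost for an eigendecomposition.

Put $L=\lceil c_0\log(2ndN/\epsilon)\rceil$, where $c_0$ is a sufficiently large absolute constant. An event holds *w.h.p.* if it fails with probability $e^{-\Omega(L)}$. The choice of $c_0$ absorbs all union bounds over such events.

### 2.1 The Cost Matrix

Fix $\lambda\ge0$. The unregularized problem is the case $\lambda=0$. Define
$$K=A^\top A+\lambda I,\qquad F(X)=(AX-B)^\top(AX-B)+\lambda X^\top X,$$
and let $X^*=K^\dagger A^\top B$ and $F^*=F(X^*)$. Expanding the square gives
$$F(X)=F^*+(X-X^*)^\top K(X-X^*).\tag{1}$$
For $\lambda=0$, Definition 1.1 asks for $\|F(X)\|\le(1+\epsilon)\|F^*\|$, and Definition 1.2 asks for $F(X)\preceq(1+\epsilon)F^*$.

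The statistical dimension is $\mathsf{sd}_\lambda(A)=\mathrm{tr}(A^\top AK^\dagger)$. Our algorithms receive a number $s\in[1,d]$ with $s\ge\mathsf{sd}_\lambda(A)$. The choice $s=d$ is always valid.

### 2.2 Sampling at a Rate

**Definition 2.1.** Let $p\in\mathbb R_{\ge0}^n$. A *sample at rate $p$* is the following random multiset $S$. For each $i$ with $p_i>0$, run $\lceil p_i\rceil$ independent trials with success probability $p_i/\lceil p_i\rceil$, and add one copy of $i$ for each success. Sums over $S$ count multiplicity.

Applying matrix Bernstein [Tro12, Theorem 1.6] to the trials gives the next lemma.

**Lemma 2.2.** Let $S$ be a sample at rate $p$, and let $i$ range over the support of $p$.

- **Part 1.** Suppose $Y_i\in\mathbb R^{d_1\times d_2}$ satisfy $\|Y_i\|\le\beta p_i$, and both $\sum_iY_iY_i^\top/p_i$ and $\sum_iY_i^\top Y_i/p_i$ have norm at most $v$. Then
$$\Pr\Big[\Big\|\sum_{i\in S}Y_i/p_i-\sum_iY_i\Big\|\ge x\Big]\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+\beta x/3}\Big).$$
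- **Part 2.** In particular, if $v_i\in\mathbb R^d$ satisfy $\sum_iv_iv_i^\top\preceq I$ and $p_i\ge L\|v_i\|_2^2$, then w.h.p. $\|\sum_{i\in S}v_iv_i^\top/p_i-\sum_iv_iv_i^\top\|\le1/2$.

### 2.3 Quantum Tools

**Lemma 2.3 (Theorem 3.1 in [AG23], at constant accuracy).** With $\widetilde O(\sqrt{nd})$ queries and $\widetilde O(r\sqrt{nd}+d^3)$ time, a quantum algorithm finds a matrix $\widetilde A$ with $\widetilde O(d)$ rows such that, with probability $0.999$,
$$\tfrac12\widetilde A^\top\widetilde A\preceq A^\top A\preceq\tfrac32\widetilde A^\top\widetilde A .$$

**Lemma 2.4 (from Claims 1 and 2 in [AdW22]).** Given an oracle for $\pi\in[0,1]^n$ and a bound $m\ge1+\sum_i\pi_i$, a quantum algorithm w.h.p. lists a random set containing each $i$ independently with probability $\pi_i$. It uses $\widetilde O(\sqrt{nm})$ oracle calls and other operations.

## 3 Adaptive Leverage Score Sampling

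Section 3.1 states what we need from a sampling rate. Section 3.2 estimates the influence of rows that have been read. Section 3.3 converts these estimates into a rate computable from $A$. Sections 3.4 and 3.5 give the $k$-round and two-round procedures.

### 3.1 Balanced Pairs

Run Lemma 2.3, and condition on its success. We may assume that $K$ is invertible. Otherwise $\lambda=0$, and since $\widetilde A$ and $A$ have the same kernel, we can delete redundant columns of $A$. The case $A=0$ is trivial.

The matrix $\widetilde K=\frac32\widetilde A^\top\widetilde A+\lambda I$ satisfies $K\preceq\widetilde K\preceq3K$. Put $u_i=\widetilde K^{-1/2}a_i$ and $\sigma_i=\|u_i\|_2^2$. Then
$$\sum_iu_iu_i^\top\preceq I,\qquad\sum_i\sigma_i\le s,\qquad a_i^\top K^{-1}a_i\le3\sigma_i.\tag{2}$$
Rows with $a_i=0$ are never sampled. In Sections 3 and 4, the index $i$ ranges over the other rows.

Set $\eta=\epsilon/(600L^3)$. A rate is *admissible* if $p_i\ge L\sigma_i/\eta$ for all $i$. For $\mu\ge0$, define
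$$\Gamma_\mu=\mathrm{diag}(\lambda I_d,\mu I_N),\qquad G_\mu=C^\top C+\Gamma_\mu,\qquad\tau_i=c_i^\top G_\mu^\dagger c_i .$$
The $\tau_i$ are the regularized leverage scores of $[A\ B]$. The algorithm does not know them.

**Definition 3.1.** An admissible rate $p$ and scores $t_i\in[0,\infty]$ form a *$\mu$-balanced pair* if

- **(B1)** $\tau_i\le t_i+24\sigma_i$ for all $i$;
- **(B2)** $\sum_i\min\{1,t_i/p_i\}\,u_iu_i^\top\preceq9L^2\eta\,I$.

Usual importance sampling requires $p_i\gg t_i$ for every row. Condition (B2) requires this only on average in each direction of $A$.

For a nonnegative vector $f$, we write $\widetilde f$ for an approximation with $f_i\le\widetilde f_i\le3f_i$, computed with independent randomness. This slack is used only for the running time.

### 3.2 Scores from Pilot Samples

For $H\succeq0$, let $\phi(c,H)=\sup_z(2c^\top z-z^\top Hz)$. This equals $c^\top H^\dagger c$ if $c$ is in the range of $H$, and $\infty$ otherwise. It is nonincreasing in $H$.

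For a sample $S$ at rate $p$, let
$$H_S=\Gamma_\mu+\sum_{i\in S}c_ic_i^\top/p_i,\qquad K_S=\lambda I+\sum_{i\in S}a_ia_i^\top/p_i .$$
When $K_S\succ0$, put $X_S=K_S^{-1}\sum_{i\in S}a_ib_i^\top/p_i$ and $\rho_i=b_i-X_S^\top a_i$. If also $\mu>0$, block inversion gives
$$\phi(c_i,H_S)=a_i^\top K_S^{-1}a_i+\rho_i^\top\Sigma_S^{-1}\rho_i,\qquad\Sigma_S=\sum_{j\in S}\frac{\rho_j\rho_j^\top}{p_j}+\lambda X_S^\top X_S+\mu I.\tag{3}$$

**Lemma 3.2.** Assume:

- $\mu\ge0$, and $S_1,\dots,S_L$ are independent *pilot* samples at an admissible rate $p$;
- $\mathcal E$ is the event that $K_{S_\ell}\succeq K/2$ for every $\ell$;
- $t_i=2\max_\ell(\phi(c_i,H_{S_\ell})-12\sigma_i)_+$.

Then:

- **Part 1.** W.h.p., both $\mathcal E$ and (B1) hold.
- **Part 2.** $\mathbb E[\mathbf 1_{\mathcal E}\sum_i\min\{p_i,t_i\}]\le12LN$.

*Proof of Part 1.* For $\mathcal E$, apply Lemma 2.2 to $v_i=K^{-1/2}a_i$.

For (B1), fix $i$ and let $z=G_\mu^\dagger c_i/2$. Then $2c_i^\top z=\tau_i$ and $\mathbb E[z^\top H_{S_\ell}z]\le z^\top G_\mu z=\tau_i/4$. By Markov's inequality, $\phi(c_i,H_{S_\ell})\ge\tau_i/2$ with probability at least $1/2$. Hence (B1) fails with probability at most $n2^{-L}$.

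*Proof of Part 2.* It suffices to show, for one sample $S$, that
$$\mathbb E\Big[\mathbf 1_{K_S\succeq K/2}\sum_i\min\{p_i,(\phi(c_i,H_S)-12\sigma_i)_+\}\Big]\le6N.\tag{4}$$
We may assume $\mu>0$, since the case $\mu=0$ follows by monotone convergence.

Define $\psi_i(S)=(\phi(c_i,H_S)-a_i^\top K_S^{-1}a_i)/p_i$ when $K_S\succ0$, and $\psi_i(S)=0$ otherwise. By (3), $\psi_i(S)\ge0$ and $\sum_{i\in S}\psi_i(S)\le N$.

Fix one trial of row $i$. Let $S^-$ and $S^+$ be the sample with this trial forced to fail and to succeed. Suppose $K_S\succeq K/2$. By (2), $a_ia_i^\top/p_i\preceq(3\sigma_i/p_i)K\preceq K/4$, so $K_{S^-}\succeq K/4$. Therefore
$$\alpha:=\frac{a_i^\top K_{S^-}^{-1}a_i}{p_i}\le\frac{12\sigma_i}{p_i}\le1,\qquad\delta:=\psi_i(S^-)\ge\frac{(\phi(c_i,H_S)-12\sigma_i)_+}{p_i}.$$
The Sherman–Morrison formula gives
$$\psi_i(S^+)=\frac{\alpha+\delta}{1+\alpha+\delta}-\frac{\alpha}{1+\alpha}=\frac{\delta}{(1+\alpha+\delta)(1+\alpha)}\ge\frac{\min\{1,\delta\}}6 .$$

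The success probabilities of the trials of row $i$ sum to $p_i$, and $S^+$ is independent of the fixed trial. So the left side of (4) is at most
$$6\sum_{\text{trials}}\Pr[\text{success}]\cdot\mathbb E[\psi_i(S^+)]=6\,\mathbb E\sum_{i\in S}\psi_i(S)\le6N.\qquad\blacksquare$$

### 3.3 Tilting the Leverage Scores

The score $t_i$ is available only after $b_i$ has been read, so we cannot sample by it. The next lemma replaces arbitrary hidden scores by a quadratic form in $a_i$.

**Lemma 3.3.** Assume:

- $h_i\ge0$ are fixed numbers with $\sum_ih_i\le T$, where $T>0$ is known;
- we have $L$ independent *test* samples at an admissible rate $p$, and we know $h_i$ on their rows.

Then we can compute a matrix $P\in\mathbb R^{d\times d}$ such that the numbers $f_i=\|Pa_i\|_2^2$ are positive, $\sum_if_i\le LT/\eta$, and w.h.p.
$$M:=\sum_i\min\{1,h_i/f_i\}\,u_iu_i^\top\preceq9L\eta\,I .$$

*Proof.* We build subspaces $\mathbb R^d=V_1\supset\dots\supset V_{J+1}=\{0\}$ whose dimensions satisfy $d_{j+1}=\lfloor d_j/2\rfloor$. Thus $J\le L$. Given $V_j$, let $\Pi_j$ be its orthogonal projector, and set
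$$f_i^j=\frac{T\|\Pi_ju_i\|_2^2}{\eta d_j},\qquad M_j=\sum_{i:\,\Pi_ju_i\ne0}\min\{1,h_i/f_i^j\}\,\Pi_ju_iu_i^\top\Pi_j .$$
By (2), $\sum_if_i^j\le T/\eta$. Also $\mathrm{tr}\,M_j\le\sum_ih_i\eta d_j/T\le\eta d_j$.

Let $\widehat M_j$ be the unbiased estimate of $M_j$ from the $j$-th test sample, which is independent of $V_j$. Let $V_{j+1}\subset V_j$ be spanned by the top $d_{j+1}$ eigenvectors of $\widehat M_j$ on $V_j$.

Apply Lemma 2.2 to the vectors $\min\{1,h_i/f_i^j\}^{1/2}(M_j+\eta I)^{-1/2}\Pi_ju_i$, whose squared norms are at most $\sigma_i/\eta$. W.h.p., as operators on $V_j$,
$$\tfrac12M_j-\tfrac\eta2I\preceq\widehat M_j\preceq\tfrac32M_j+\tfrac\eta2I .$$
So $\mathrm{tr}\,\widehat M_j\le2\eta d_j$, and every eigenvalue of $\widehat M_j$ after the first $d_{j+1}$ is at most $4\eta$. Hence $x^\top M_jx\le9\eta\|x\|_2^2$ for $x\in V_j\cap V_{j+1}^\perp$.

Take $f_i=\sum_jf_i^j$, which is a known positive definite quadratic form in $a_i$. For $x\in V_j$ we have $x^\top Mx\le x^\top M_jx$. Decompose an arbitrary $x$ orthogonally as $\sum_jx_j$ with $x_j\in V_j\cap V_{j+1}^\perp$. Then
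$$\|M^{1/2}x\|_2\le3\sqrt\eta\sum_j\|x_j\|_2\le3\sqrt{J\eta}\,\|x\|_2.\qquad\blacksquare$$

We will also use the following bound, which follows by taking the trace:
$$\sum_ih_i\le T\quad\Longrightarrow\quad\sum_i\frac{\eta h_i}{T\sigma_i}\,u_iu_i^\top\preceq\eta I.\tag{5}$$

### 3.4 A Balanced Pair in $k$ Rounds

We say a procedure *delivers* $(p,t)$ if it can evaluate $p_i$ and $t_i$ on any row it has read, and it has read a multiset $S$ that, conditioned on $(p,t)$, is a sample at rate $p$.

**Lemma 3.4.** For $k\le L$, a $k$-round procedure delivers a $0$-balanced pair with probability $1-O(1/L)$. It draws $\widetilde O(1)$ samples, each of total rate $\widetilde O((s+Ns^{1/k})/\epsilon)$.

*Proof.* Set $\mu=0$, $T=L^3N$, $\Lambda=s^{1/k}$, and
$$p^{(1)}=\Big(\frac L\eta+\frac{\Lambda T}{\eta s}\Big)\widetilde\sigma .$$
In the first round, read $kL$ test samples at rate $p^{(1)}$ and set them aside. In round $q=1,\dots,k$, do the following.

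1. Read $L$ pilots at rate $p^{(q)}$. Let $t^{(q)}$ be their scores from Lemma 3.2, and put $h_i^{(q)}=\min\{p_i^{(q)},t_i^{(q)}\}$.
2. If $q<k$, apply Lemma 3.3 to $h^{(q)}$ with $L$ unused test samples, obtaining $f^{(q)}$. This needs no new reads. Set $p^{(q+1)}=p^{(q)}+\Lambda\widetilde f^{(q)}$.
3. If $q=k$, read one more independent sample $S$ at rate $p^{(k)}$, in the same batch as the pilots.

Return $p=p^{(k)}$ and $t_i=\min_qt_i^{(q)}$. The bound on the rates follows from (2) and Lemma 3.3.

By Lemma 3.2 and Markov's inequality, the following hold in all rounds except with probability $12k/L^2+e^{-\Omega(L)}$: the scores $t^{(q)}$ satisfy (B1), $\sum_ih_i^{(q)}\le T$, and Lemma 3.3 succeeds. Then $t$ satisfies (B1).

For (B2), we claim that
$$\min\Big\{1,\frac{t_i}{p_i}\Big\}\le\sum_{q<k}\min\Big\{1,\frac{h_i^{(q)}}{f_i^{(q)}}\Big\}+\frac{\eta h_i^{(k)}}{T\sigma_i}.\tag{6}$$
There are three cases.

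- Suppose $t_i^{(q)}\le p_i^{(q)}$ for some $q<k$. Then $t_i\le h_i^{(q)}$ and $p_i\ge f_i^{(q)}$, so the $q$-th term suffices.
- Suppose $f_i^{(q)}\le h_i^{(q)}$ for some $q<k$. Then the $q$-th term equals $1$.
- Otherwise, $f_i^{(q)}>h_i^{(q)}=p_i^{(q)}$ for all $q<k$. The rate of row $i$ then grows by a factor of at least $\Lambda$ in each round, so $p_i\ge\Lambda^kT\sigma_i/(\eta s)=T\sigma_i/\eta$. The left side of (6) is at most $h_i^{(k)}/p_i$, so the last term suffices.

Multiply (6) by $u_iu_i^\top$ and sum over $i$. By Lemma 3.3 and (5), the result has norm at most $9(k-1)L\eta+\eta\le9L^2\eta$. $\blacksquare$

### 3.5 A Balanced Pair in Two Rounds

When $\mu$ is proportional to $\mathrm{tr}\,F^*$, squared residual norms can serve as scores. The procedure does not need to know $\mu$.

**Lemma 3.5.** Given $\nu\ge1$, let $\mu=\mathrm{tr}(F^*)/\nu$. A two-round procedure delivers a $\mu$-balanced pair with probability $1-O(1/L)$. It draws $\widetilde O(1)$ samples, each of total rate $\widetilde O((s+\nu)/\epsilon)$.

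*Proof.* Set $T=L^3\nu$ and $p^{(1)}=L\widetilde\sigma/\eta$. In the first round, read $L$ pilots, $L$ test samples and one calibration sample, all at rate $p^{(1)}$. On the event $\mathcal E$ of Lemma 3.2, put
$$E_i=2\max_\ell\|b_i-X_{S_\ell}^\top a_i\|_2^2 .$$

*Step 1: total size of the scores.* Let $\rho_i^*=b_i-X^{*\top}a_i$. For a pilot $S$, we have $X_S-X^*=K_S^{-1}Z$, where
$$Z=\sum_{i\in S}a_i\rho_i^{*\top}/p_i^{(1)}-\lambda X^*.$$
The normal equations give $\mathbb EZ=0$. By (1), (2) and $K_S\succeq K/2$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{tr}(F(X_S)-F^*)\big]\le4\,\mathbb E\|K^{-1/2}Z\|_F^2\le\sum_i\frac{12\sigma_i\|\rho_i^*\|_2^2}{p_i^{(1)}}\le\mathrm{tr}\,F^*.$$
Hence $\mathbb E[\mathbf 1_{\mathcal E}\sum_iE_i]\le4L\,\mathrm{tr}\,F^*$. With probability $1-O(1/L^2)$, Part 1 of Lemma 3.2 holds and $\sum_iE_i\le T\mu/4$. Fix such pilots.

*Step 2: calibration.* Use the conventions $0/0=0$ and $E/0=\infty$ for $E>0$. The function
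$$\Phi(x)=\sum_i\min\{\sigma_i/\eta,\ E_i/(Tx)\}$$
is continuous and nonincreasing on $[0,\infty)$, tends to $0$, and satisfies $\Phi(\mu)\le1/4$. Let $\widehat\Phi$ be its unbiased estimate from the calibration sample. Let $\widehat\mu$ be the least $x\ge0$ with $\widehat\Phi(x)\le1/2$.

For a fixed $x$ with $\Phi(x)\le1$, Lemma 2.2 with $\beta=v=1/L$ gives $|\widehat\Phi(x)-\Phi(x)|\le1/4$ w.h.p. Apply this at $x=\mu$ and, if $\Phi(0)>1$, at a point where $\Phi=1$. We obtain
$$\widehat\mu\le\mu,\qquad\Phi(\widehat\mu)\le1 .$$

*Step 3: the pair.* Set $t_i=E_i/\widehat\mu$ and $h_i=\min\{T\sigma_i/\eta,t_i\}$. Then $\sum_ih_i=T\Phi(\widehat\mu)\le T$. Obtain $f$ from Lemma 3.3. In the second round, read a sample at rate $p=p^{(1)}+\widetilde f$.

Whichever value $h_i$ takes,
$$\min\{1,t_i/p_i\}\le\min\{1,h_i/f_i\}+\eta h_i/(T\sigma_i).$$
So Lemma 3.3 and (5) give (B2).

If $\mu>0$, then (3) gives $\phi(c_i,H_{S_\ell})\le6\sigma_i+E_i/(2\mu)$. The scores of Lemma 3.2 are thus at most $E_i/\mu\le t_i$, which proves (B1).

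If $\mu=0$, then $B=AX^*$ and $\lambda X^*=0$. For $z=(x,y)$ and $x'=x+X^*y$, we get $c_i^\top z=a_i^\top x'$ and $z^\top G_0z=x'^\top Kx'$. So $\tau_i=a_i^\top K^{-1}a_i\le3\sigma_i$, and (B1) holds again. $\blacksquare$

## 4 Spectral and Uniform Multiple Regression

Section 4.1 derives a matrix product guarantee from a balanced pair. Section 4.2 applies it to regression. Section 4.3 gives the quantum implementation, and Section 4.4 states the theorems.

### 4.1 Balanced Pairs Imply AMP

**Lemma 4.1.** Assume:

- $(p,t)$ is $\mu$-balanced, and $S$ is a sample at rate $p$;
- $W=\sum_{i\in S:\ t_i\le p_i}e_ie_i^\top/p_i$.

Then w.h.p., for all $z\in\mathbb R^{d+N}$,
$$\|K^{-1/2}A^\top(W-I)Cz\|_2^2\le\frac\epsilon2\,z^\top G_\mu z.\tag{7}$$

*Proof.* Let $v_i=(G_\mu^\dagger)^{1/2}c_i$, so that $\|v_i\|_2^2=\tau_i$ and $\sum_iv_iv_i^\top\preceq I$. Call $i$ *kept* if $t_i\le p_i$. By Cauchy–Schwarz and (B2),
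$$\Big\|\sum_{i\text{ not kept}}u_iv_i^\top\Big\|\le\Big\|\sum_{i\text{ not kept}}u_iu_i^\top\Big\|^{1/2}\le3L\sqrt\eta .$$

For a kept row, (B1) and admissibility give $\tau_i/p_i\le t_i/p_i+\eta\le2$. Hence $\|u_iv_i^\top\|/p_i\le\sqrt{2\eta/L}$, and
$$\sum_{i\text{ kept}}\frac{\tau_i}{p_i}u_iu_i^\top\preceq10L^2\eta I,\qquad\sum_{i\text{ kept}}\frac{\sigma_i}{p_i}v_iv_i^\top\preceq\frac\eta LI .$$
By Lemma 2.2, the sampling error on the kept rows is at most $5\sqrt{L^3\eta}$, except with probability $(2d+N)e^{-L}$. Adding the two errors,
$$\Big\|\sum_i(W_{ii}-1)u_iv_i^\top\Big\|^2\le100L^3\eta=\epsilon/6 .$$
Now (7) follows from $c_i=G_\mu^{1/2}v_i$ and $K^{-1}\preceq3\widetilde K^{-1}$. $\blacksquare$

### 4.2 From AMP to Regression

**Lemma 4.2.** If (7) holds, then $X=(A^\top WA+\lambda I)^{-1}A^\top WB$ is well defined, and
$$F(X)\preceq(1+\epsilon)F^*+\epsilon\mu I .$$

*Proof.* If $(A^\top WA+\lambda I)x=0$, then (7) at $z=(x,0)$ reads $x^\top Kx\le\frac\epsilon2x^\top Kx$. So $x=0$, and $X$ is well defined.

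For $z=(Xy,-y)$ we have $A^\top WCz=-\lambda Xy$. Therefore
$$A^\top(W-I)Cz=-K(X-X^*)y,\qquad z^\top G_\mu z=y^\top(F(X)+\mu I)y .$$
By (1) and (7), $F(X)-F^*\preceq\frac\epsilon2(F(X)+\mu I)$. Rearranging proves the claim. $\blacksquare$

### 4.3 Computing the Running Time

**Lemma 4.3.** Suppose the samples in Lemma 3.4 or Lemma 3.5 have total rate $\widetilde O(m)$, where $m\ge1$. With additional failure probability at most $0.002$, we can compute $W$ and $X$ using

- $\widetilde O(m)$ reads of $B$;
- $\widetilde O(\sqrt{n(d+m)})$ queries to $A$;
- $\widetilde O(r\sqrt{n(d+m)}+(m+d+N)(d+N)^2)$ time.

*Proof.* Each of the vectors $\sigma$, $f$ and $f^{(q)}$ has entries $\|Pa_i\|_2^2$ for a known matrix $P$. As in [SS11], multiply $P$ by a fresh, suitably scaled Gaussian matrix with $O(L)$ rows. By the Johnson–Lindenstrauss lemma, this gives valid $\widetilde\sigma$ and $\widetilde f$ w.h.p. Any rate $p_i$ can then be evaluated with $O(1)$ queries to $A$ and $\widetilde O(r)$ time.

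To draw a sample, apply Lemma 2.4 with
$$\pi_i=1-(1-p_i/\lceil p_i\rceil)^{\lceil p_i\rceil}\le p_i,$$
and draw the multiplicities classically. Abort if the total sample size exceeds $1000$ times the bound on its expectation.

The remaining work consists of Lemma 2.3, $\widetilde O(1)$ matrix factorizations of order at most $d+N$, and $\widetilde O((d+N)^2)$ operations per sampled row. The value $\widehat\mu$ is found by sorting the breakpoints of $\widehat\Phi$. $\blacksquare$

### 4.4 Main Result

**Theorem 4.4 (Uniform regression, formal version of Theorem 1.4).** Let $\epsilon\in(0,1)$, $\lambda\ge0$, $k\ge1$, and $s\in[1,d]$ with $s\ge\mathsf{sd}_\lambda(A)$. Put $m=(s+Ns^{1/k})/\epsilon$. There is a quantum algorithm that

- with probability $0.99$ outputs $X$ with $F(X)\preceq(1+\epsilon)F^*$;
- reads $\widetilde O(m)$ rows of $B$, in at most $k$ rounds;
- makes $\widetilde O(\sqrt{n(d+m)})$ queries to $A$;
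- runs in $\widetilde O(r\sqrt{n(d+m)}+(m+d+N)(d+N)^2)$ time.

*Proof.* We may assume $k\le L$, because $s^{1/L}\le2$. Combine Lemmas 3.4, 4.1, 4.2 and 4.3 with $\mu=0$. $\blacksquare$

**Theorem 4.5 (Spectral regression, formal version of Theorem 1.3).** Let $\epsilon,\lambda,s$ be as above, let $\nu\ge1$, and put $m=(s+\nu)/\epsilon$. A two-round quantum algorithm, with the same resource bounds in terms of $m$, outputs $X$ such that with probability $0.99$,
$$F(X)\preceq(1+\epsilon)F^*+\frac\epsilon\nu\,\mathrm{tr}(F^*)\,I .$$
In particular, $\nu=N$ gives $\|F(X)\|\le(1+2\epsilon)\|F^*\|$.

*Proof.* Use Lemma 3.5 in place of Lemma 3.4. The last claim follows from $\mathrm{tr}\,F^*\le N\|F^*\|$. $\blacksquare$

We also obtain the stable-rank guarantee of [CNW16], with no knowledge of the row norms or the scale of $B$.

**Corollary 4.6 (One-sided spectral AMP).** For any $\nu\ge1$, reading $\widetilde O(\nu/\epsilon^2)$ rows of $B$ in two rounds suffices to find a diagonal $W\succeq0$, supported on these rows, such that with probability $0.99$,
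$$\|A^\top WB-A^\top B\|^2\le\epsilon^2\Big(\|A\|^2+\frac{\|A\|_F^2}\nu\Big)\Big(\|B\|^2+\frac{\|B\|_F^2}\nu\Big).$$

*Proof.* Take $\lambda=\|\widetilde A\|_F^2/(2\nu)$, which lies between $\|A\|_F^2/(3\nu)$ and $\|A\|_F^2/\nu$. Then $s=\min\{d,3\nu\}$ is valid. Apply Lemmas 3.5 and 4.1 with accuracy $\epsilon^2$, and put $z=(0,y)$ in (7). Finally, use $\|K\|=\|A\|^2+\lambda$ and $\mathrm{tr}\,F^*\le\mathrm{tr}\,F(0)=\|B\|_F^2$. $\blacksquare$

## 5 Lower Bounds

Section 5.1 analyzes two guessing games. Section 5.2 treats the spectral problem, Section 5.3 the number of rounds, and Section 5.4 superposition access to $B$.

Throughout, $\lambda=0$, $\epsilon\le1/100$, and $w=\lfloor1/(100\epsilon)\rfloor$. The constant $c_1$ is sufficiently large. Algorithms succeed with probability $2/3$ on every input, and resource bounds are worst-case. Unspecified matrix entries are zero.

We repeatedly use one observation. If $\xi\in\{\pm1\}^M$ and $\|x-\xi\|_2^2\le M/100$, then rounding $x$ gets at most $M/100$ signs wrong.

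### 5.1 Two Guessing Games

A *cell* is a set of $w$ rows. One of them, chosen uniformly, is *special* and carries a uniformly random sign. Cells are independent. A *probe* of a row reveals whether it is special and, if so, its sign.

**Lemma 5.1.** Fix $M$ cells. Suppose an adaptive strategy probes $P$ of their rows and finds $Y$ special ones.

- **Part 1.** $\mathbb EY\le4\,\mathbb EP/w$.
- **Part 2.** If it then guesses all $M$ signs with at most $0.4M$ expected errors, then $\mathbb EY\ge M/5$ and $\mathbb EP\ge Mw/20$.

*Proof.* Each of the first $\lfloor w/2\rfloor$ probes in a cell succeeds with conditional probability at most $2/w$. At most $2P/w$ cells receive more probes than that. This proves Part 1. A sign that was not found is guessed wrongly with probability $1/2$. So $(M-\mathbb EY)/2\le0.4M$, which gives Part 2. $\blacksquare$

The next lemma is a standard adversary calculation in the style of [Amb02, Zha19].

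**Lemma 5.2.** Assume:

- $(z_j,\xi_j)\in[D]\times\{\pm1\}$, for $j\in[M]$, are independent and uniform;
- on address $(j,x)$, an oracle returns $\xi_j$ if $x=z_j$, and $0$ otherwise;
- after $Q$ quantum queries, an algorithm guesses either all the $z_j$ (put $\pi=1/D$) or all the $\xi_j$ (put $\pi=1/2$).

Then the expected number of correct guesses is at most $1.1\pi M+22Q/\sqrt D$.

*Proof.* Hold each pair in a register initialized to the uniform superposition $|u\rangle$. Let $\Pi_j=I-|u\rangle\langle u|$ act on register $j$.

Fix an address $(j,x)$ and a Fourier basis state of the answer register. The query then acts on register $j$ alone, as a diagonal unitary $O$ that is the identity unless $z_j=x$. Thus
$$\|O^*\Pi_jO-\Pi_j\|\le\|O|u\rangle-|u\rangle\|_2\le2/\sqrt D .$$
So each query changes the expectation of $\sum_j\Pi_j$ by at most $2/\sqrt D$. The final state $\Psi$ therefore has $\sum_j\|\Pi_j\Psi\|_2^2\le2Q/\sqrt D$.

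Let $P_j$ project onto guess $j$ being correct. Then $\|P_j(I-\Pi_j)\|\le\sqrt\pi$, and hence
$$\|P_j\Psi\|_2^2\le(\sqrt\pi+\|\Pi_j\Psi\|_2)^2\le1.1\pi+11\|\Pi_j\Psi\|_2^2 .$$
Summing over $j$ completes the proof. $\blacksquare$

### 5.2 The Spectral Problem

**Theorem 5.3.** Suppose an algorithm for spectral multiple regression makes $Q$ queries to $A$ and $m$ reads of $B$.

- **Part 1.** If $n\ge c_1(d+N)/\epsilon$, then $m=\Omega((d+N)/\epsilon)$.
- **Part 2.** If $n\ge c_1dN/\epsilon$ and there is one round, then $m=\Omega(dN/\epsilon)$.
- **Part 3.** If $n\ge c_1(d+N)/\epsilon$, then $Q+m=\Omega(\sqrt{n(d+N)/\epsilon})$.

The term $d/\epsilon$ in Part 1 is due to [CP19]. We rederive it with an instance that also serves for Part 3.

*Proof.* We may assume $m\le n/40$, since otherwise all three claims hold. All cells below lie in the first half of the rows. For fixed $A$, the algorithm is a randomized probing strategy, whatever the value of $Q$.

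*First instance.* Take $d$ cells with signs $\xi$. Rows of cell $j$ have $a_i=e_j$, and its special row has $b_i=\xi_je_1$. The optimal cost is at most $d$, and the optimal first column is $\xi/w$. A correct output therefore satisfies
$$\|wX_{*,1}-\xi\|_2^2\le\epsilon wd\le d/100 .$$
Rounding makes at most $(1/100+1/3)d$ expected errors. By Lemma 5.1, the algorithm reads at least $dw/20$ rows of the cells in expectation.

*Second instance.* Take $N$ cells with signs $\xi$, all of whose rows have $a_i=e_1$. The special row of cell $l$ has $b_i=\xi_le_l$. At a uniformly random position in the second half, add one row with $a_i=0$ and $b_i=\xi/\sqrt{Nw}$.

The optimal first row of $X$ is $\xi/(Nw)$, and the added row makes $F^*=I_N$. By (1), a correct output satisfies
$$\|NwX_{1,*}-\xi\|_2^2\le\epsilon Nw\le N/100 .$$

Now run the algorithm on the input without the added row. The two runs can be coupled to agree unless that position is read, which has probability at most $2m/n\le1/20$. Rounding thus makes at most $(1/100+1/3+1/20)N\le0.4N$ expected errors. By Lemma 5.1, this run reads at least $Nw/20$ rows of the cells in expectation. The two instances together prove Part 1.

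*Part 2.* Take $d$ blocks of $N$ cells, with $a_i=e_j$ in block $j$. Put the responses of the second instance in one block $j^*$, and include the added row. The same argument shows that at least $Nw/20$ rows of block $j^*$ are read in expectation. In one round, the distribution of the reads does not depend on $j^*$. Summing over $j^*$ gives $m\ge dNw/20$.

*Part 3.* Use the first instance if $d\ge N$. Otherwise use the second, without the added row. The cells contain $M=w\max\{d,N\}$ rows in total. Hide each of these rows at a uniform position in its own group of $D=\lfloor n/(2M)\rfloor\ge44$ rows. For every placement, the algorithm reads at least $M/20$ hidden rows in expectation.

A player in the game of Lemma 5.2 can choose the special rows and their signs privately. It can then simulate each query or read with two oracle calls, and output the hidden positions that were read. Hence
$$M/20\le1.1M/D+44(Q+m)/\sqrt D .$$
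This gives $Q+m=\Omega(M\sqrt D)=\Omega(\sqrt{nM})$. $\blacksquare$

### 5.3 The Number of Rounds

**Theorem 5.4.** Let $n\ge c_1dN/\epsilon$. Every $k$-round algorithm for uniform multiple regression reads $m=\Omega((d+Nd^{1/k}/k^2)/\epsilon)$ rows of $B$, even if it knows $A$.

*Proof.* Theorem 5.3 gives the term $d/\epsilon$, which dominates when $N<k$. So assume $N\ge k$, and put $M=\lfloor N/k\rfloor$ and $\Delta=\lfloor d^{1/k}\rfloor$.

*The instance.* Take $\Delta^k$ blocks of $M$ cells, with $a_i=e_j$ in block $j$. Give the cells distinct integer labels. Choose a uniformly random chain of sets of blocks
$$J_0\supseteq J_1\supseteq\dots\supseteq J_k=\{j^*\},\qquad|J_q|=\Delta^{k-q}.$$
Let $\mathcal T_q$ be the set of special rows in the blocks of $J_q$. Define $V_q\in\mathbb R^{n\times M}$, supported on $\mathcal T_q$, as follows.

- For $1\le q<k$, the special row of the cell labelled $c$ is $(1,c,\dots,c^{M-1})$. Any $M$ of these rows are linearly independent.
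- For $q=k$, the special row of the $l$-th cell of block $j^*$ is $\xi_le_l^\top$, where $\xi_l$ is the sign of that cell.

Let $Z_1,\dots,Z_k\in\mathbb R^{M\times N}$ be independent standard Gaussian matrices. For $\gamma>0$, set
$$B^{(q)}=\sum_{q'=1}^q\gamma^{q'}V_{q'}Z_{q'},\qquad B=B^{(k)}.$$
We will let $\gamma\to0$ with all other parameters fixed. Each layer then masks the deeper layers until more than $M$ of its rows have been read.

Let $R_q$ be the set of rows read in the first $q$ rounds, with $R_0=\emptyset$.

*Step 1: the last layer must be read.* Condition on the chain and on the $Z_q$. Since $kM\le N$, almost surely there is a matrix $Y$, depending only on the $Z_q$ and $\gamma$, with $\gamma^kZ_kY=I$ and $Z_qY=0$ for $q<k$. Thus $BY=V_k$.

We have $V_k^\top V_k=I$, and row $j^*$ of $A^\dagger V_k$ is $\xi/(Mw)$. Applying Definition 1.2 to all vectors $Yy$ gives
$$\|Mw(XY)_{j^*,*}-\xi\|_2^2\le\epsilon Mw\le M/100 .$$
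Under our conditioning, each row of $B$ is determined by a probe of that row. So Lemma 5.1 gives
$$\mathbb E|R_k\cap\mathcal T_k|\ge M/5.\tag{8}$$

*Step 2: one layer per round.* Let $\mathcal G_q$ be the event $|R_q\cap\mathcal T_q|\le M$, and let $\theta=4m/(w\Delta)$. We claim that for $0\le q<k$,
$$\mathbb E\big[\mathbf 1_{\mathcal G_q}|R_{q+1}\cap\mathcal T_{q+1}|\big]\le\theta+o(1).\tag{9}$$

First run the algorithm on $B^{(q)}$. Given $J_q$, the set $J_{q+1}$ is independent of this run and of the special rows. So the expectation in (9) is at most $\mathbb E|R_{q+1}\cap\mathcal T_q|/\Delta$, which is at most $\theta$ by Part 1 of Lemma 5.1. This settles $q=0$, because $R_1$ does not depend on the responses.

For $q\ge1$, we compare the runs on $B$ and on $B^{(q)}$. Fix the algorithm's coins, the chain, the special rows and their signs. Fix a set $R$ with $|R\cap\mathcal T_q|\le M$. The variable $\mathbf 1_{R_q=R}\,|R_{q+1}\cap\mathcal T_{q+1}|$ is at most $n$ and depends only on the response rows indexed by $R$.

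Outside $\mathcal T_q$, the matrices $B$ and $B^{(q)}$ agree. On $R\cap\mathcal T_q$, the rows of $V_q$ are linearly independent, so $V_qZ_q$ restricted to these rows is a nondegenerate Gaussian. Condition on the other $Z_{q'}$, subtract the layers before $q$, and divide by $\gamma^q$. The two restricted inputs become this Gaussian and its translate by
$$\sum_{q'>q}\gamma^{q'-q}V_{q'}Z_{q'},$$
which tends to zero. By dominated convergence, the total variation distance between the two restricted inputs tends to zero. This distance does not depend on the coins, and all other fixed data range over a finite set. Summing over $R$ proves (9).

*Step 3: conclusion.* The event $\mathcal G_0$ always holds. By (9) and Markov's inequality, $\Pr[\mathcal G_q\setminus\mathcal G_{q+1}]\le\theta/M+o(1)$. So $\mathcal G_{k-1}$ fails with probability at most $(k-1)\theta/M+o(1)$.

Since $|\mathcal T_k|=M$, another use of (9) gives $\mathbb E|R_k\cap\mathcal T_k|\le k\theta+o(1)$. Comparing with (8) and letting $\gamma\to0$,
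$$m\ge\frac{Mw\Delta}{20k}=\Omega\Big(\frac{Nd^{1/k}}{k^2\epsilon}\Big).\qquad\blacksquare$$

**Remark 5.5.** These response matrices are very ill-conditioned, and some ill-conditioning is necessary. If $F^*$ is known to have condition number at most $\kappa$, then Theorem 4.5 with $\nu=\kappa N$ solves the uniform problem in two rounds.

### 5.4 Superposition Access to the Responses

When both dimensions are at least of order $1/\epsilon$, quantum queries to $B$ do not improve on Theorem 4.4 with logarithmically many rounds.

**Theorem 5.6.** Let $\min\{d,N\}\ge w$ and $n\ge c_1(d+N)/\epsilon$. Suppose an algorithm for uniform multiple regression may query rows of both $A$ and $B$ in superposition. Then it makes

- $\Omega(\sqrt{n(d+N)/\epsilon})$ queries in total;
- $\Omega((d+N)/\epsilon)$ queries to $B$.

*Proof.* Let $(d',N')=(d,w)$ if $d\ge N$, and $(d',N')=(w,N)$ otherwise. Put $M=d'N'$, and let $\Xi\in\{\pm1\}^{d'\times N'}$ be uniform. For each pair $(j,l)$, hide the row $(a_i,b_i)=(e_j,\Xi_{jl}e_l)$ in its own group of $D$ rows.

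On the coordinates in use, $A^\top A=N'I$, $X^*=\Xi/N'$, and $F^*\preceq B^\top B=d'I$. By (1), the corresponding block $X$ of a correct output satisfies $\|N'X-\Xi\|^2\le\epsilon M$. This difference has rank at most $w$, so $\|N'X-\Xi\|_F^2\le M/100$.

Rounding therefore gives at least $0.66M$ correct signs in expectation. If the algorithm makes $Q$ queries, Lemma 5.2 yields
$$0.66M\le0.55M+44Q/\sqrt D .$$
Taking $D=\lfloor n/M\rfloor$ proves the first claim. For $D=1$, the matrix $A$ is fixed and only queries to $B$ need the oracle, which proves the second. $\blacksquare$

## References

- [AdW22] S. Apers, R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. *SIAM J. Comput.*, 2022. arXiv:1911.07306.
- [AG23] S. Apers, S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
- [Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
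- [BDM13] C. Boutsidis, P. Drineas, M. Magdon-Ismail. Near-optimal coresets for least-squares regression. *IEEE Trans. Inf. Theory*, 2013.
- [CJN17] K. Chaudhuri, P. Jain, N. Natarajan. Active heteroscedastic regression. ICML 2017.
- [CLM+15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.
- [CNW16] M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP 2016.
- [CP19] X. Chen, E. Price. Active regression via linear-sample sparsification. COLT 2019.
- [CPH26] N. Charalambides, M. Pilanci, A. O. Hero III. Approximate matrix multiplication through joint leverage score sampling. arXiv:2610.29466.
- [DKM06] P. Drineas, R. Kannan, M. W. Mahoney. Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.*, 2006.
- [KW23] P. Kacham, D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
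- [LJ25] C. Liu, Z. Ji. Accelerating regression tasks with quantum algorithms. arXiv:2509.24757.
- [LRV16] K. A. Lai, A. B. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
- [Min18] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*, 2018.
- [Sha79] A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- [SM14] S. Sabato, R. Munos. Active regression by stratification. NIPS 2014.
- [SS11] D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- [SYZ23] Z. Song, J. Yin, R. Zhang. Revisiting quantum algorithms for linear regressions: quadratic speedups without data-dependent parameters. arXiv, November 2023.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
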